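\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{prob}[thm]{Problem}

\newcommand{\C}{\mathcal{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}

\title{Convex Neural Codes on the Circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\setlength{\parskip}{5pt}

\begin{abstract}
Rosen and Zhang showed how to reconstruct an arrangement of open intervals on a line from its neural code, and asked whether the same can be done for open arcs on a circle. We characterize the codes of open arcs, reconstruct them in linear time, and determine the possible multiplicities of their codewords. The line is a special case. We also give functional equations that determine the number of realizable codes on the line and on the circle.
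\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}

Many neurons fire when a stimulus lies in a particular region. The sets of neurons that fire together form a \emph{neural code}, and one would like to tell from the code alone whether the regions can be convex \cite{CIVY}. This problem is NP-hard when the dimension is unrestricted \cite{KLR}, and it is decidable for bounded open or closed sets in the plane \cite{BJ}. In dimension $1$ there are two stimulus spaces to consider, the line and the circle. The circle arises whenever the stimulus is an angle, as in models of orientation tuning \cite{CIMRW}.

Rosen and Zhang \cite{RZ} studied both spaces in two regimes. In the \emph{sensor-sparse} regime the code is read at finitely many chosen points, and reconstruction is the classical consecutive-ones or circular-ones problem. In the \emph{sensor-dense} regime the code must list every firing pattern that occurs. Their main reconstruction result \cite[Theorem 3.11]{RZ} settles the sensor-dense line. They left the sensor-dense circle open, and we know of no later solution, even in polynomial time. We solve it here.

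\subsection{Mathematical Setup}

A \emph{word} is a subset of the set $[k]$ of \emph{neurons}. We also view a word $w$ as a $0$-$1$ vector with coordinates $w_i$. A \emph{code} $\C$ is a nonempty set of words, called its \emph{codewords}. We write $n=|\C|$ and measure the input by $\|\C\|=n+k+\sum_{c\in\C}|c|$.

Let $X$ be $\RR$ or $S^1$. We call $\C$ \emph{realizable in $X$} if there are connected open sets $U_1,\dots,U_k\subseteq X$, possibly empty or equal to $X$, with
\[
\C=\big\{\{i: z\in U_i\} : z\in X\big\}.
\]
Thus ``realizable'' always refers to the sensor-dense regime. The following problems are posed in \cite[Sections 4 and 6.2]{RZ}.

\begin{prob}[Reconstruction and Signature]
Decide realizability in $S^1$ in linear time, and find a criterion for rejection.
\end{prob}

\begin{prob}[Multisets]
Solve the same problem when each codeword has a prescribed multiplicity.
\end{prob}

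\begin{prob}[Enumeration]
Count the realizable codes.
\end{prob}

\subsection{Main Results}

The algorithm of \cite{RZ} works because, on the line, \emph{every} consecutive-ones ordering of a realizable code can be padded to a realization. They show by example that this fails on the circle. In fact the usable orderings can be an exponentially small fraction of the total (Example~\ref{ex:star}). Nevertheless, one of them can be found quickly.

\begin{thm}[Reconstruction]\label{thm:alg}
There is an $O(\|\C\|)$ algorithm that decides whether a code $\C$ is realizable in $S^1$ and, if so, outputs a realization by open arcs.
\end{thm}

Adding one neuron and one codeword reduces the line to the circle (Proposition~\ref{prop:line}), so this contains linear-time reconstruction on the line.

To a code with $n\ge2$ that has a circular consecutive-ones ordering we attach a canonical multigraph $G(\C)$, its \emph{cactus}. The vertices are words, and they include all the codewords. The \emph{charge} of a vertex $v$ is
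\[
\chi(v)=\tfrac12\big(\#\{\text{edges from $v$ to supersets of $v$}\}-\#\{\text{edges from $v$ to subsets of $v$}\}\big).
\]

\begin{thm}[Signature]\label{thm:sig}
A code $\C$ with $n\ge 2$ is realizable in $S^1$ if and only if
\begin{enumerate}
\item[(S1)] $\C$ has a circular consecutive-ones ordering;
\item[(S2)] every edge of $G(\C)$ joins two words that are comparable under inclusion; and
\item[(S3)] every vertex of $G(\C)$ that is not a codeword has charge $0$.
\end{enumerate}
\end{thm}

The charge of a codeword has a meaning too. Reading a realization around the circle gives a cyclic list of codewords, called an HCCO multiordering (see Section~\ref{sec:cactus}), in which some codewords may have to be repeated.

\begin{thm}[Multisets]\label{thm:multi}
Let $\C$ be realizable in $S^1$, with $n\geq 2$, and let $m:\C\to\ZZ_{>0}$. There is an HCCO multiordering in which each $c$ appears exactly $m(c)$ times if and only if $m(c)\ge|\chi(c)|$ for all $c\in\C$.
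\end{thm}

Finally, Theorems~\ref{thm:enumline} and \ref{thm:enumcircle} determine the generating functions of realizable codes, by number of neurons and of codewords, through systems of functional equations. The generating functions in \cite{RZ} count different objects, the row sets of sensor matrices. Table~\ref{tab} shows the first totals.

\begin{table}[h]
\centering
\begin{tabular}{l|cccc}
$k$ & 0 & 1 & 2 & 3\\ \hline
Line & 1 & 3 & 14 & 169\\
Circle & 1 & 3 & 14 & 162
\end{tabular}
\vspace{3mm}
\caption{The number of realizable codes on $k$ labeled neurons.}\label{tab}
\end{table}

The decomposition behind $G(\C)$ is known in other forms. It is close to the PC-tree \cite{HM}, to the block decomposition of the Buneman graph \cite{DHKM}, and to the $1$-nested network of a circular split system \cite{GHS}. We also use Kotzig's method of merging closed trails \cite{Ko}. What is new is that realizability by open arcs can be read from the charges of this graph.

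\section{The Cactus of a Code}\label{sec:cactus}

We use the terminology of \cite{RZ}. A \emph{multiordering} of $\C$ is a sequence of codewords in which each appears at least once, and an \emph{ordering} is one in which each appears exactly once. A multiordering is \emph{CO} if the terms containing any given neuron are consecutive. It is \emph{HCO} (harmonious CO) if, in addition, adjacent terms are comparable. Reading the sequence cyclically gives the notions \emph{CCO} and \emph{HCCO}. We take cyclic sequences up to rotation, and call them \emph{reduced} if adjacent terms are distinct.

\begin{prop}[{\cite[Proposition 2.1]{RZ}}]\label{prop:RZ}
A code is realizable in $\RR$ if and only if it has an HCO multiordering, and in $S^1$ if and only if it has an HCCO multiordering.
\end{prop}

Explicitly, an HCCO multiordering of length $N$ is realized in $\RR/N\ZZ$ by giving the arc $(a-\frac13,b+\frac13)$ to a nonconstant neuron that is on in positions $a,\dots,b$.

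A neuron that is constant on $\C$ can be given the set $\emptyset$ or $X$, so we delete such neurons before forming the cactus. Codes with one codeword are then trivial. For the rest of this section, \emph{$\C$ has a CCO ordering, $n\ge2$, and no neuron is constant.} A cyclic multiordering is then CCO exactly when every neuron changes value twice.

Two neurons $i,j$ show two, three or four \emph{patterns} $(c_i,c_j)$ as $c$ ranges over $\C$. They are \emph{parallel} if they show two, they \emph{cross} if they show four, and in either case they are \emph{linked}. A \emph{block} is a connected component of the graph of linked pairs. For $B\subseteq[k]$ put $\C_B=\{c\cap B:c\in\C\}$.

The first lemma is a form of the rigidity theorem of K\"obler, Kuhnert and Verbitsky \cite[Theorem 1.2]{KKV}, and the second is familiar for split systems \cite{DHKM}. We include the proofs.

\begin{lem}\label{lem:rigid}
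Let $B$ be a block. Restrict a CCO multiordering to $B$ and merge equal adjacent terms. The result lists each element of $\C_B$ exactly once, and up to reversal it does not depend on the multiordering.
\end{lem}

\begin{proof}
If all neurons of $B$ are parallel, the result has two terms and the claim is clear. Otherwise we start with a set $S$ of two crossing neurons and add the other neurons of $B$ one at a time, each linked to an earlier one. Call a maximal stretch of terms with the same restriction to $S$ a \emph{run}. Initially there are four patterns and only four changes, so the runs are $00,01,11,10$ up to reversal.

Suppose the claim holds for $S$, and fix a direction for its cycle of runs. Adding a neuron parallel to one in $S$ does not alter the runs. So let $j$ cross some $i\in S$. The runs with $i=0$ form a path, as do those with $i=1$. By the initial case, $j$ changes exactly once inside each path. Hence $j$ splits each run into at most two parts, with different values of $j$.

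It remains to see that the code determines the order of these parts. One of the two paths has at least two runs. If $j$ switches on along it, then its first run contains a codeword with $j=0$ and its last run contains one with $j=1$. If $j$ switches off, the opposite holds. The set of codewords in a run does not depend on the multiordering. So if both cases could occur, $j$ would change inside both of these runs, which is impossible. Thus the direction of the change of $j$ is determined on this path, and hence on the other.
\end{proof}

\begin{lem}\label{lem:base}
Let $B$ be a block and $j\notin B$. There is a value $\beta_B(j)\in\{0,1\}$ such that every $i\in B$ is nonconstant on $\{c\in\C:c_j=\beta_B(j)\}$ and constant on the rest of $\C$.
\end{lem}

\begin{proof}
Each $i\in B$ shows three patterns with $j$, so it is constant on exactly one of $\{c_j=0\}$ and $\{c_j=1\}$. Suppose that $i$ has the constant value $a$ on the first set and $i'\in B$ has the constant value $a'$ on the second. Then $(i,i')$ shows exactly the patterns $(a,a')$, $(a,1-a')$ and $(1-a,a')$, so $i$ and $i'$ are not linked. Linked neurons of $B$ therefore choose the same side, and $B$ is connected.
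\end{proof}

\begin{defn}
For a block $B$, extend each element of $\C_B$ to a word on $[k]$ by giving every $j\notin B$ the value $\beta_B(j)$. Join these words into a cycle $Z_B$ in the order of Lemma~\ref{lem:rigid}. If $|\C_B|=2$, then $Z_B$ is a pair of parallel edges, which we call a \emph{digon}. The \emph{cactus} $G=G(\C)$ is the union of the cycles $Z_B$, with equal words identified.
\end{defn}

An edge of $Z_B$ changes only neurons of $B$, and each neuron changes on exactly two edges. In particular $G$ has at most $2k$ edges. Moreover, the restriction to $B$ of any Euler tour of $G$ runs once around $Z_B$.

We regard an Euler tour as a cyclic sequence of \emph{visits} to vertices, without distinguishing the two edges of a digon. A \emph{marked tour} is an Euler tour with some visits marked, such that the vertices having a marked visit are exactly the codewords. A \emph{segment} is the walk between two consecutive marks.

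\begin{prop}\label{prop:tour}
Reading the marks is a bijection from marked tours of $G$ to reduced CCO multiorderings of $\C$. The multiordering is HCCO if and only if every segment is an increasing or a decreasing chain of words.
\end{prop}

\begin{proof}
A neuron changes exactly twice along a marked tour. Being nonconstant, it changes at least twice along the marks. So the marks form a CCO multiordering, and no neuron changes twice in one segment. It follows that the ends of a segment are distinct, and that they are comparable exactly when the segment is an increasing or decreasing chain.

Now take a reduced CCO multiordering, with a term $v$ followed by a term $w$. Let $D$ be the set of neurons on which $v$ and $w$ differ, and put $Y_i=\{c\in\C:c_i=w_i\}$ for $i\in D$. Let $i\in B\cap D$ and $j\in B'\cap D$, where $B\ne B'$ are blocks. The pair $(i,j)$ shows the patterns $(v_i,v_j)$ and $(w_i,w_j)$, and exactly one of $(w_i,v_j)$ and $(v_i,w_j)$. Each of the following says that the third pattern is $(w_i,v_j)$:
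\begin{equation}\label{eq:order}
Y_j\subsetneq Y_i,\qquad\quad \beta_B(j)=v_j,\qquad\quad \beta_{B'}(i)=w_i .
\end{equation}
The second statement does not involve $i$ and the third does not involve $j$. So this is a property of the two blocks, which we write as $B\prec B'$. Exactly one of $B\prec B'$ and $B'\prec B$ holds, and the first statement gives transitivity. Thus $\prec$ linearly orders the blocks that meet $D$.

Pass from $v$ to $w$ by changing these blocks one at a time, in the order $\prec$. While $B$ is being changed, every $j\notin B$ has the value $\beta_B(j)$. For $j\in D$ this follows from \eqref{eq:order}. For $j\notin D$ it holds because $v$ and $w$ agree at $j$ and differ on $B$. So the change of $B$ follows an edge of $Z_B$. Doing this between all adjacent terms uses each edge exactly once, by Lemma~\ref{lem:rigid}, and gives a marked tour.

No other marked tour has the same marks. A segment cannot contain two edges of one $Z_B$, since the marks would then miss an element of $\C_B$. So the segment from $v$ to $w$ has one edge for each block meeting $D$. If the edge for $B$ comes before the edge for $B'$, then $\beta_B(j)=v_j$ for $j\in B'\cap D$, and so $B\prec B'$.
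\end{proof}

\begin{cor}\label{cor:cactus}
The graph $G$ is connected and contains every codeword, and its only cycles are the $Z_B$. Follow an Euler tour from any starting point. The last edge of each $Z_B$ returns to the vertex at which the first edge of $Z_B$ began, and every other edge leads to a vertex not yet visited.
\end{cor}

\begin{proof}
A marked tour exists, so $G$ is connected and contains $\C$. The restriction of a tour to $B$ runs once around $Z_B$. Hence the last edge of $Z_B$ closes that cycle, and each earlier edge of $Z_B$ produces a new restriction to $B$. Consequently $|E(G)|-|V(G)|+1$ equals the number of blocks. The edge-disjoint cycles $Z_B$ therefore span the cycle space, and there are no other cycles.
\end{proof}

\section{The Reconstruction and Signature Problems}

\subsection{The Signature}

Suppose that (S1) and (S2) hold. At a vertex $v$, each edge leads either \emph{up} to a superset or \emph{down} to a subset. A visit to $v$ is a \emph{valley} if both of its edges lead up, a \emph{peak} if both lead down, and a \emph{slope} otherwise. Peaks and valleys are \emph{turns}. By Proposition~\ref{prop:tour},
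\begin{equation}\label{eq:turns}
\text{a marked tour gives an HCCO multiordering}\iff\text{all its turns are marked.}
\end{equation}
The point is that the number of turns can be minimized at all vertices at once. The proof is Kotzig's exchange argument \cite{Ko}.

\begin{lem}\label{lem:turns}
Assume (S1) and (S2). Every Euler tour of $G$ turns at least $|\chi(v)|$ times at each vertex $v$. Some Euler tour turns exactly $|\chi(v)|$ times at every $v$. Given $G$ and the directions of its edges, such a tour can be found in time $O(k)$.
\end{lem}

\begin{proof}
In any tour, the number of valleys at $v$ minus the number of peaks at $v$ is $\chi(v)$. This gives the lower bound.

At each vertex $v$, pair up-edges with down-edges as long as possible, and then pair the remaining edges with each other. There are $|\chi(v)|$ unmixed pairs, and they are either all up or all down. The pairings decompose $G$ into closed trails.

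Suppose that two pairs at $v$ belong to different trails. They contain edges of the same direction, so we may write them as $\{e,f\}$ and $\{e',f'\}$ with $e,e'$ both up or both down. Replace them by $\{e',f\}$ and $\{e,f'\}$. This joins the two trails into one and preserves the number of pairs of each kind.

Label each edge by its original trail, and choose a main trail. Process the vertices in the order of a graph search that starts on the main trail. At each vertex, inspect the pairs in turn, and use the exchange to absorb every trail that has not yet been absorbed. Afterwards all edges at that vertex lie on the main trail, so each vertex lies on the main trail when its turn comes. One flag for each original trail lets us handle a pair in constant time. At the end the main trail is the required tour.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sig}]
Let $\C$ be realizable. By Proposition~\ref{prop:RZ} it has an HCCO multiordering, which we may take to be reduced. Deleting repeated codewords gives (S1). By Proposition~\ref{prop:tour}, every edge of $G$ lies in an increasing or decreasing segment, which gives (S2). By \eqref{eq:turns} the tour turns only at codewords, so Lemma~\ref{lem:turns} gives (S3).

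Conversely, assume the three conditions. Take the tour of Lemma~\ref{lem:turns} and mark all visits to codewords. By (S3) all turns are marked, so the marks form an HCCO multiordering.
\end{proof}

\subsection{The Algorithm}

We use two known results about a $0$-$1$ matrix. In time linear in the number of rows, columns and ones, one can find a CCO ordering of the columns or decide that there is none \cite{BL,HM}. In the latter case one can find a minimal submatrix with no such ordering within the same time bound \cite[Corollary 14]{Sa}. Our task is to build $G$ without comparing all pairs of neurons and without writing out the words at its vertices.

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Delete the constant neurons, assume $n\ge2$, and reject if (S1) fails. Otherwise let $c^0,\dots,c^{n-1}$ be a CCO ordering, and put $c^n=c^0$. \emph{Step $t$} goes from $c^{t-1}$ to $c^t$. In time $O(\|\C\|)$, find the two steps $l_i<r_i$ at which each neuron $i$ changes, and the directions of the changes. Everything that follows takes time $O(n+k)$.

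\emph{Listing the changes.} The codewords that differ from $c^0$ at $i$ are the $c^t$ with $l_i\le t<r_i$. Hence $i$ and $j$ are parallel exactly when $(l_i,r_i)=(l_j,r_j)$. They cross exactly when $l_i<l_j<r_i<r_j$ or $l_j<l_i<r_j<r_i$. Using radix sort, merge each parallel class into a \emph{chord} $(l,r)$ and make the following list. For $t=1,\dots,n$, first \emph{close} the chords with $r=t$ in order of decreasing $l$, and then \emph{open} the chords with $l=t$ in order of decreasing $r$. Two chords cross exactly when their entries alternate in this list.

\emph{Finding the blocks.} Scan the list with a stack of groups of chords. Each group is a linked list that records the position of its first opening and its number of open chords. When a chord opens, push a new group. When a chord $e$ closes, merge its group with all groups above it; these are the groups that began after $e$ opened. Pop the merged group if it has no open chord left.

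Every group above that of $e$ contains a chord that opened after $e$ and is still open, and this chord crosses $e$. Conversely, a chord that crosses $e$ and closes later lies in the group of $e$ or above it. So the popped groups are the blocks. There are fewer than $k$ merges, each taking constant time.

\emph{Building $G$.} At step $t$, the set $Y_i$ in \eqref{eq:order} has size $n-t+l_i$ for a closing chord and $r_i-t$ for an opening chord. These sizes strictly decrease along the entries for step $t$. By \eqref{eq:order}, the entries from one block are therefore consecutive within the step, and the blocks appear in the order $\prec$. We can thus read off the edges of an Euler tour, with the changes made on each edge. Corollary~\ref{cor:cactus} tells us which visits belong to the same vertex. The codewords are the vertices reached at the ends of steps.

\emph{Finishing.} Condition (S2) says that on each edge all changes have the same direction. Check this, compute the charges, and check (S3). If either check fails, reject and report the offending edge or vertex. Otherwise apply Lemma~\ref{lem:turns} and mark the visits to codewords. The positions of the two edges on which a neuron changes give its arc, as described after Proposition~\ref{prop:RZ}.
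\end{proof}

\begin{prop}\label{prop:line}
Let $\C$ be a code on $[k]$, and let $\C^*=\{c\cup\{k+1\}:c\in\C\}\cup\{\emptyset\}$. Then $\C$ is realizable in $\RR$ if and only if $\C^*$ is realizable in $S^1$.
\end{prop}

\begin{proof}
Given an HCO multiordering of $\C$, add $k+1$ to every term and append $\emptyset$. The result is HCCO. Conversely, in an HCCO multiordering of $\C^*$ the terms containing $k+1$ are consecutive, and all other terms are empty. Deleting the empty terms and the neuron $k+1$ leaves an HCO multiordering of $\C$.
\end{proof}

\subsection{Examples}

The next two examples show that both (S2) and (S3) are needed.

\begin{ex}
The list $1,12,2,23,3$ is HCO, so these five words form a code realizable in $\RR$. Neuron $2$ crosses the other two. There is thus one block, and $G$ is the pentagon in the listed order. The edge from $3$ to $1$ violates (S2), so the code is not realizable in $S^1$.
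\end{ex}

\begin{ex}\label{ex:star}
Let $k=a+b\ge3$ and $v=\{1,\dots,b\}$. Let $\C$ consist of the $k$ words that differ from $v$ in exactly one neuron. Every ordering is CCO, and every block is a single neuron. The cactus consists of $k$ digons meeting at $v\notin\C$, and $\chi(v)=a-b$. So $\C$ is realizable in $S^1$ exactly when $a=b$. The case $a=b=2$ is \cite[Example 3.12]{RZ}.

Here each codeword is singled out by one neuron, so its copies are consecutive in any CCO multiordering. When $a=b$, an ordering can therefore be padded to an HCCO multiordering exactly when it alternates between subsets and supersets of $v$. The proportion of such orderings is $2/\binom{2a}{a}$.
\end{ex}

\section{The Multiset Reconstruction Problem}

Since Lemma~\ref{lem:turns} is optimal at all vertices at once, multiplicities need little further work.

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Given an HCCO multiordering, merge equal adjacent terms and pass to the marked tour. It turns at least $|\chi(c)|$ times at $c$, and all turns are marked. So $c$ appears at least $|\chi(c)|$ times.

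Conversely, take the tour of Lemma~\ref{lem:turns}. Mark all its turns, and mark one visit to each codeword of charge $0$. By (S3) this is a marked tour, and by \eqref{eq:turns} it gives an HCCO multiordering. Each $c$ appears in it $\max(1,|\chi(c)|)$ times. Repeating a term next to itself preserves the HCCO property, so every larger multiplicity is attained as well.
\end{proof}

\begin{cor}
If $\C$ is realizable in $S^1$ and $n\ge2$, then its shortest HCCO multiordering has length $\sum_{c\in\C}\max(1,|\chi(c)|)$. For any code $\C$ and multiplicities $m$, the circular multiset problem can be solved in time $O(\|\C\|+\sum_c m(c))$.
\end{cor}

The proof of Proposition~\ref{prop:line} preserves the multiplicities of the codewords of $\C$. So the least multiplicity of $c$ on the line, whose existence was shown in \cite[Section 4]{RZ}, is $\max(1,|\chi(c\cup\{k+1\})|)$, computed in $G(\C^*)$.

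\section{The Enumeration Problem}

For $X=\RR$ or $S^1$, let
\[
F_X(x,y)=\sum_{k\ge0}\ \sum_{\substack{\C\text{ on }[k]\\ \text{realizable in }X}}x^{|\C|}\,\frac{y^k}{k!}.
\]
All series below are formal and are exponential in $y$, which counts neurons. We usually omit $y$ from the notation.

Multiorderings are easy to count, but a code may have many of them. So we use multiorderings to count the possible cycles $Z_B$, and then assemble these cycles into cacti. The first step adapts the standard decomposition of chord diagrams into connected components (see \cite{FN}). The second uses standard methods for tree-like structures \cite{BLL}.

A \emph{loop} on a nonempty set $I$ of neurons is a reduced HCCO multiordering of some code on $I$ with no constant neuron. Its terms are peaks, valleys or slopes, according to how they compare with their neighbors. A loop is \emph{prime} if its code has one block, and a \emph{piece} is a prime loop up to reversal. By Lemma~\ref{lem:rigid}, a piece is either the digon $(\emptyset,I)$ or a \emph{polygon} with at least four terms, all distinct. A digon comes from one prime loop and a polygon from two. In a polygon every neuron crosses some other neuron, since otherwise its parallel class would be the whole block.

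A \emph{diagram} consists of pieces on the parts of a partition of the neurons, glued at vertices into a connected graph with no other cycles. Each vertex is declared \emph{filled} or \emph{hollow}. The \emph{branch} of a piece $Z$ at a term $w$ is the component containing $w$ after the edges of $Z$ are deleted. We give every vertex of this branch the value $w$ on the neurons of $Z$. Doing so for all pieces and terms assigns a word to each vertex. Distinct vertices get distinct words, because they lie in different branches of some piece.

\begin{lem}\label{lem:diagram}
Consider codes with $n\ge2$ and no constant neuron that are realizable in $S^1$. Sending $\C$ to $G(\C)$, with the codewords filled, is a bijection onto the diagrams in which
\begin{enumerate}
\item[(D1)] every hollow vertex lies on at least two pieces;
\item[(D2)] every hollow vertex has charge $0$; and
\item[(D3)] no hollow vertex lies on exactly two pieces that are both digons.
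\end{enumerate}
\end{lem}

\begin{proof}
By Corollary~\ref{cor:cactus} and (S2), $G(\C)$ is a diagram, and the rule above recovers its words. A vertex that lies only on $Z_B$ is the only vertex with its restriction to $B$. That restriction belongs to $\C_B$, so the vertex is a codeword. This gives (D1), and (D2) is (S3). If (D3) failed, the neurons of the two digons would be parallel and so would lie in one block.

Conversely, take such a diagram and let $\C$ be its set of filled words. Every branch contains a vertex lying on only one piece, and this vertex is filled by (D1). So the restrictions of $\C$ to the neurons of a piece are exactly the terms of that piece. Hence no neuron is constant, and the neurons of a piece lie in one block.

Let $i$ and $j$ belong to different pieces $Z$ and $Z'$. Let $H$ be the branch of $Z$ containing $Z'$, and let $a$ be the value of $i$ on $H$. Define $H'$ and $a'$ symmetrically. Every vertex lies in $H$ or $H'$, so the pattern $(1-a,1-a')$ does not occur. As $i$ and $j$ are nonconstant, $(1-a,a')$ and $(a,1-a')$ do occur.

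We claim that $(a,a')$ occurs too. If $Z$ is a polygon, then $i$ crosses another neuron of $Z$. So $i$ has the value $a$ on a second branch of $Z$, and that branch lies in $H'$. The same argument applies if $Z'$ is a polygon. Suppose that both are digons and that $H\cap H'$ has no filled vertex. Then $H\cap H'$ contains no branch. So the chain of pieces from $Z$ to $Z'$ consists of digons, with nothing else attached at their hollow junctions. This contradicts (D3).

Thus $i$ and $j$ are not linked, and the blocks of $\C$ are the neuron sets of the pieces. For the block $B$ of $Z$, the three patterns show that $\beta_B(j)=a'$, which is the value of $j$ on $Z$. The filled vertices along an Euler tour of the diagram form a CCO multiordering whose restriction to $B$ runs around $Z$. So the diagram is $G(\C)$, and $\C$ is realizable by Theorem~\ref{thm:sig}.
\end{proof}

By Proposition~\ref{prop:tour} and \eqref{eq:turns}, a loop is the same as such a diagram together with a marked tour whose turns are all marked. The existence of this tour already implies (D2). Two further observations will be used for both geometries.

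\emph{Signs.} We may drop (D3) if we give a digon on $I$ the sign $(-1)^{|I|-1}$, so that digons have generating function
\[
\delta=1-e^{-y}.
\]
Indeed, by (D2) a vertex violating (D3) is the top of one digon and the bottom of another. Every marked tour passes through it in two unmarked slopes. Merge each maximal chain of digons joined at such vertices into a single digon. This restores (D3), and changes neither the filled words nor the marks. The chains have signed generating function $\delta/(1-\delta)=e^y-1$, so those merging to a given digon have total weight $1$. From now on we use these signs and ignore (D3).

\emph{Excursions.} Root a loop at a term $v$. Its tour is a nonempty sequence of \emph{excursions} from $v$, one for each piece at $v$, separated by visits to $v$. An excursion follows a rooted prime loop. At each other vertex of that loop it does one of two things:
\begin{itemize}
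\item it makes a single visit, which must be marked by (D1); or
\item it makes a visit, then a nonempty sequence of excursions from that vertex, and then another visit.
\end{itemize}
Apart from the root and the single visits just described, slopes may be marked or unmarked freely. All turns are marked.

\subsection{Linear Enumeration}

For a string $\omega\in\{+,-\}^N$, let $\operatorname{wt}(\omega)$ have a factor $p$ for each adjacent pair $+-$, a factor $q$ for each adjacent pair $-+$, and a factor $s$ for every other adjacent pair. For $J\subseteq[N]$, let $\iota(\omega,J)$ be the number of pairs $a<b$ in $J$ with $\omega_a=+$ and $\omega_b=-$. Put
\[
L(p,q,s)=\sum_{N\ge1}\ \sum_{\omega\in\{+,-\}^N}\operatorname{wt}(\omega)\sum_{J\subseteq[N]}(-1)^{N-|J|}e^{y\,\iota(\omega,J)}.
\]

\begin{thm}\label{thm:enumline}
There are unique series $Q(p,q,s)$, $A$ and $V$ in $y$, with polynomial coefficients, such that
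\begin{gather}
Q\big(p+(1+s)^2L,\ q+q^2L,\ s+q(1+s)L\big)=\frac{L}{1+qL},\label{eq:Q}\\
V=xe^{A},\qquad A=\tfrac12\big(Q(V+A,V,V)+\delta\cdot(V+A)\big).\label{eq:A}
\end{gather}
The codes realizable in $\RR$ are counted by $F_{\RR}=e^y(V+A)$.
\end{thm}

\begin{proof}
Consider loops rooted at a term equal to $\emptyset$. Weight the other terms by $p$, $q$ and $s$ for peaks, valleys and slopes. If $\omega$ records which steps go up and which go down, then each neuron chooses a $+$ and a later $-$, and every position must be chosen. By inclusion-exclusion these loops are counted by $L$. In particular, the innermost sum in $L$ is divisible by $y^{\lceil N/2\rceil}$, so $L$ is well defined.

Let $Q$ be the signed count of the prime loops among them. The root word is empty exactly when every piece has its empty term nearest the root. So all excursions start upward and end downward, and the nonempty sequences of excursions from any vertex are counted by $L$. Inserting such a sequence at a peak creates two slopes, each of weight $1+s$. At a valley it creates two valleys, and at a slope it creates one valley and one slope. Thus the left side $E$ of \eqref{eq:Q} counts single excursions. Consecutive excursions are separated by valleys, so $L=E/(1-qE)$, which is \eqref{eq:Q}. The substitution in \eqref{eq:Q} is the identity modulo $y$, so the equation determines $Q$.

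Now let $V$ count diagrams with a filled vertex $\emptyset$, including the one with no pieces, with weight $x$ for each filled vertex. Let $A$ count those with exactly one piece at $\emptyset$, omitting the weight of $\emptyset$. Then $V=xe^A$. Each piece that hangs from a vertex, away from the root, adds $1$ to its charge. By (D1) and (D2), a vertex can therefore be hollow exactly when it is a peak of its parent piece and exactly one piece hangs from it. So peaks have weight $V+A$, and the other non-root terms have weight $V$. Since $(Q+\delta p)/2$ counts the rooted pieces, we obtain \eqref{eq:A}. The solution is unique because $Q$ and $\delta$ are divisible by $y$.

Appending $\emptyset$ to an HCO multiordering makes it HCCO, and cutting an HCCO multiordering at $\emptyset$ makes it HCO. So a code containing $\emptyset$ is realizable in $\RR$ exactly when it is realizable in $S^1$. A code $\C$ without $\emptyset$ is realizable in $\RR$ exactly when $\C\cup\{\emptyset\}$ has an HCCO multiordering that uses $\emptyset$ once. The charge of $\emptyset$ is its number of pieces, so by Theorem~\ref{thm:multi} this means that $\C\cup\{\emptyset\}$ is realizable in $S^1$ with one piece at $\emptyset$. The two cases give $V$ and $A$. Neurons that never fire contribute the factor $e^y$.
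\end{proof}

\subsection{Circular Enumeration}

Now let $p$ count both peaks and valleys, and let $s$ count slopes. With $S(k,a)$ the Stirling numbers of the second kind, put
\begin{gather*}
\Lambda(p,s)=\sum_{k\ge1}\frac{y^k}{k!}\sum_{r=1}^k\frac{p^{2r}}{r}\Bigg(\sum_{a=r}^k\binom{a-1}{r-1}a!\,S(k,a)\,s^{a-r}\Bigg)^{2},\\
\Phi(\alpha,\gamma)=xe^{2\alpha+\gamma}+e^{\gamma}\sum_{j\ge0}\frac{\alpha^{2j}}{(j!)^2}-1-\gamma .
\end{gather*}
A variable in a subscript denotes a partial derivative. Write $M_\pm=\frac12(\Lambda_s\pm\Lambda_p)$ and $t_\pm=1+s\pm p$, and define $\tilde p,\tilde s$ by the two equations $\tilde s\pm\tilde p=s\pm p+t_\pm^2M_\pm$.

\begin{thm}\label{thm:enumcircle}
There is a unique series $K(p,s)$ in $y$, with polynomial coefficients, such that $K(0,0)=0$ and, for both signs,
\begin{equation}\label{eq:K}
\tfrac12(K_s\pm K_p)(\tilde p,\tilde s)=\frac{M_\pm}{1+t_\pm M_\pm}.
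\end{equation}
Put $P=\frac12(K+\delta p^2)$, and let $\alpha,\gamma,\pi,\sigma$ be the unique series with
\begin{equation}\label{eq:sys}
\alpha=\tfrac12P_p(\pi,\sigma),\quad \gamma=P_s(\pi,\sigma),\quad \pi=\tfrac12\Phi_\alpha(\alpha,\gamma),\quad \sigma=\Phi_\gamma(\alpha,\gamma).
\end{equation}
The codes realizable in $S^1$ are counted by
\[
F_{S^1}=e^{2y}\big(\Phi(\alpha,\gamma)+P(\pi,\sigma)-2\alpha\pi-\gamma\sigma\big).
\]
\end{thm}

\begin{proof}
A loop has no rotational symmetry, since each neuron switches on only once. So a loop with $r$ valleys has $r$ distinct rootings at a valley. To specify the rooted loop, divide some number $a$ of upward steps into $r$ nonempty stretches and map the neurons onto these steps. Then do the same independently for the downward steps. Hence $\Lambda$ counts loops.

Let $K$ be the signed count of prime loops. Sort the rooted loops by the directions of their first and last steps, and omit the weight of the root. Complementing all words exchanges the two directions, so the counts form the first matrix below. The second gives the weight of a visit that is not required to be marked unless it turns, in terms of the directions of the steps before and after it:
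\[
M=\frac12\begin{pmatrix}\Lambda_s&\Lambda_p\\ \Lambda_p&\Lambda_s\end{pmatrix},\qquad
T=\begin{pmatrix}1+s&p\\ p&1+s\end{pmatrix}.
\]
A non-root vertex of an excursion has weight $(T-\mathrm{Id})+TMT$, by the two cases listed earlier. Both $M$ and $T$ have eigenvectors $(1,\pm1)$, with eigenvalues $M_\pm$ and $t_\pm$. So this matrix has diagonal entries $\tilde s$ and off-diagonal entries $\tilde p$. Single excursions are therefore counted by the matrix $E$ obtained from $M$ by replacing $\Lambda$ with $K$ and evaluating the derivatives at $(\tilde p,\tilde s)$. Taking eigenvalues in $M=E+ETE+ETETE+\cdots$ gives \eqref{eq:K}. The substitution is again the identity modulo $y$, so $K$ is determined. The pieces are counted by $P$.

A piece attached to a vertex at a valley, peak or slope adds $1$, $-1$ or $0$ to its charge. Let $\alpha_+$, $\alpha_-$ and $\gamma$ count pieces attached in these ways, together with everything that hangs from their other vertices. By (D1) and (D2), diagrams rooted at a vertex are counted by
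\[
xe^{\alpha_++\alpha_-+\gamma}+e^\gamma\sum_{j\ge0}\frac{(\alpha_+\alpha_-)^j}{(j!)^2}-1-\gamma .
\]
This includes the single filled vertex with no neurons. Given one piece at a vertex, the weight of the vertex and of everything else attached there is the corresponding partial derivative. Complementation gives $\alpha_+=\alpha_-=:\alpha$. So the displayed expression is $\Phi$, peaks and valleys have weight $\pi$, and slopes have weight $\sigma$. A piece has equally many peaks and valleys, which gives the first two equations of \eqref{eq:sys}. The solution is unique because $P$ is divisible by $y$.

Diagrams rooted at a piece are counted by $P(\pi,\sigma)$. Those rooted at an incident pair of a vertex and a piece are counted by $2\alpha\pi+\gamma\sigma$. The incidence graph of vertices and pieces is a tree, so in each diagram
\[
\#\text{vertices}+\#\text{pieces}-\#\text{incidences}=1 .
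\]
Summing over diagrams gives the expression in parentheses. The two kinds of constant neuron contribute $e^{2y}$.
\end{proof}

\begin{ex}
The first terms of $K$ are
\[
p^2y+p^2(2s^2-1)\frac{y^2}{2}+\big(p^2(1+6s^2+24s^3+18s^4)+12p^4s^2+2p^6\big)\frac{y^3}{6}.
\]
The coefficient of $y^3/3!$ in $F_{S^1}$ is $8x+19x^2+36x^3+47x^4+36x^5+16x^6$, for a total of $162$ codes. For instance, the term $19x^2$ counts the comparable pairs of words, and the term $16x^6$ counts the hexagons in the $3$-cube.
\end{ex}

\section{Conclusion}

The circular consecutive-ones multiorderings of a code are read from the Euler tours of one graph, and a tour comes from open arcs when its edges join comparable words and it turns only at codewords. This settles the one case of set and multiset reconstruction that was missing from \cite{RZ}. It also gives a signature and an enumeration of codes for both sensor-dense geometries.

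\subsection{Open Problems}

\begin{itemize}
\item Suppose that a code satisfies (S1) but is not realizable in $S^1$. How quickly can one find the fewest words whose addition makes it realizable?
\item What are the asymptotics of the coefficients of $F_{\RR}$ and $F_{S^1}$?
\item Is there a similar signature for connected open subsets of a fixed graph, such as a maze with several junctions?
\end{itemize}

\begin{thebibliography}{CIMRW}
\small

\bibitem[BJ]{BJ} B. Bukh and R. A. Jeffs, \emph{Planar convex codes are decidable}, arXiv:2207.06290.

\bibitem[BL]{BL} K. S. Booth and G. S. Lueker, \emph{Testing for the consecutive ones property, interval graphs, and graph planarity using PQ-tree algorithms}, J. Comput. System Sci. 13 (1976), 335--379.

\bibitem[BLL]{BLL} F. Bergeron, G. Labelle and P. Leroux, \emph{Combinatorial Species and Tree-like Structures}, Cambridge University Press, 1998.

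\bibitem[CIMRW]{CIMRW} C. Curto, V. Itskov, K. Morrison, Z. Roth and J. L. Walker, \emph{Combinatorial neural codes from a mathematical coding theory perspective}, arXiv:1212.5188.

\bibitem[CIVY]{CIVY} C. Curto, V. Itskov, A. Veliz-Cuba and N. Youngs, \emph{The neural ring: an algebraic tool for analyzing the intrinsic structure of neural codes}, Bull. Math. Biol. 75 (2013), 1571--1611.

\bibitem[DHKM]{DHKM} A. Dress, K. T. Huber, J. Koolen and V. Moulton, \emph{Blocks and cut vertices of the Buneman graph}, arXiv:1101.4927.

\bibitem[FN]{FN} P. Flajolet and M. Noy, \emph{Analytic combinatorics of chord diagrams}, in Formal Power Series and Algebraic Combinatorics, Springer, 2000, 191--201.

\bibitem[GHS]{GHS} P. Gambette, K. T. Huber and G. E. Scholz, \emph{Bridging the gap between rooted and unrooted phylogenetic networks}, arXiv:1511.08387.

\bibitem[HM]{HM} W.-L. Hsu and R. M. McConnell, \emph{PC trees and circular-ones arrangements}, Theoret. Comput. Sci. 296 (2003), 99--116.

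\bibitem[KKV]{KKV} J. K\"obler, S. Kuhnert and O. Verbitsky, \emph{Circular-arc hypergraphs: rigidity via connectedness}, arXiv:1312.1172.

\bibitem[KLR]{KLR} A. Kunin, C. Lienkaemper and Z. Rosen, \emph{Oriented matroids and combinatorial neural codes}, arXiv:2002.03542.

\bibitem[Ko]{Ko} A. Kotzig, \emph{Moves without forbidden transitions in a graph}, Matematick\'y \v{c}asopis 18 (1968), 76--80.

\bibitem[RZ]{RZ} Z. Rosen and Y. X. Zhang, \emph{Convex neural codes in dimension 1}, arXiv:1702.06907.

\bibitem[Sa]{Sa} M. D. Safe, \emph{Characterization and linear-time detection of minimal obstructions to concave-round graphs and the circular-ones property}, arXiv:1611.02216.

\end{thebibliography}

\end{document}
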